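\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hf}{\widehat f}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

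\title{\textbf{Constrained Reinforcement Learning from a Reward-free Oracle with No Further Episodes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-free reinforcement learning (RL) explores once and then plans for any reward. Miryoosefi and Jin showed that a reward-free oracle also solves RL with convex constraints, but their reduction returns to the environment for every new constraint set. We ask whether it has to. We prove that an oracle reporting a policy and a scalar optimal value, both to accuracy $\eta=\bigO(\epsilon^3/H^2)$, solves all approachability and constrained RL problems to accuracy $\epsilon$ with no further episodes. Here $H$ is the horizon. The result needs no assumption on the MDP and does not depend on the return dimension $d$. The threshold is sharp up to a constant. Above it, $\Omega(H^2/\epsilon^2)$ further episodes are needed if the constraints are known, and exponentially many in $d$ if they are revealed later. For polynomially many planning calls we also find the threshold, $\min\{\epsilon^3/H^2,\epsilon^2/(H\sqrt d)\}$ up to a logarithmic factor. As an application, offline constrained RL is learnable under assumptions on the Bellman optimality operator alone, without a policy evaluation step.
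\end{abstract}

\section{Introduction}

Many RL tasks come with budgets or safety requirements, which can be expressed by asking that an expected vector of returns lie in a convex set. These requirements often change after the data have been collected. A budget is cut, or a regulator lowers a limit, and it may be impossible to try out new policies before committing to one.

Reward-free RL \cite{jin} addresses the analogous difficulty for rewards: after one exploration phase, the agent plans for any reward without interaction. Miryoosefi and Jin \cite{mj} carried this over to constraints. Their meta-algorithm repeatedly asks a reward-free oracle for a policy $\pi_\theta$ that is near-optimal for a preference vector $\theta$, and then runs that policy for one episode to estimate its vector value. It uses $\tilde\bigO(H^2/\epsilon^2)$ such episodes. They are few, but they depend on the constraint set and are played by policies that may violate it. This leads to our question:
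\begin{center}
\emph{Does reward-free exploration already suffice for all constraints, with no further interaction?}
\end{center}

There is an obvious obstacle. The oracle's guarantee concerns one coordinate of the value of $\pi_\theta$, the one along $\theta$. In the other directions, two near-optimal policies can differ by order $H$. We get around this by choosing the preferences with care. There are always enough preferences for which near-optimality determines the entire value vector, and they can be found from scalar optimal values alone.

\paragraph{Contribution.} We work in the Euclidean setting of \cite{mj}, with an oracle that returns an $\eta$-optimal policy and an $\eta$-accurate estimate of the optimal value. Both reward-free algorithms in \cite{mj} compute such an estimate, and Lemma~\ref{lem:optout} gives a generic way to extract one from policies.
\begin{itemize}
\item \emph{No further episodes}: If $\eta\le\epsilon^3/(810H^2)$, every convex target can be approached to accuracy $\epsilon$ by planning alone, in any dimension (Theorem~\ref{thm:main}).
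\item \emph{Efficient planning}: Polynomially many planning calls suffice if $\eta$ is below a constant multiple of $\epsilon^3/H^2$ and also $\eta=\tilde\bigO(\epsilon^2/(H\sqrt d))$ (Theorem~\ref{thm:efficient}). The algorithm perturbs the preference by a Gaussian whose covariance it adapts to the instance.
\item \emph{Matching lower bounds}: Both conditions are necessary (Theorems~\ref{thm:episodes} and~\ref{thm:calls}). At the cubic threshold, the number of episodes needed to prepare for all targets jumps from zero to exponential in $d$. See Table~\ref{tab}.
\item \emph{Offline setting}: Fitted $Q$-iteration, under its usual assumptions for each scalarized reward, suffices for offline RL with convex constraints (Corollary~\ref{cor:offline}).
\end{itemize}
Equivalently, for $d\ge2$ and $\eta\le H$, the best error attainable by planning alone is $\Theta(H^{2/3}\eta^{1/3})$. With polynomially many calls it is $\tilde\Theta(\min\{H,\ H^{2/3}\eta^{1/3}+d^{1/4}\sqrt{H\eta}\})$.

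\subsection{Related work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Worst-case number of episodes needed in addition to an $\eta$-oracle to reach accuracy $\epsilon\le H/128$, for $d\ge2$. The marked upper bound is from \cite{mj}. The other entries are proved here.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Oracle accuracy} & \textbf{Target known} & \textbf{Target revealed afterwards}\\\hline
$4096\,\epsilon^3/H^2\le\eta\le\epsilon/2$ & $\tilde\bigO(H^2/\epsilon^2)$ \cite{mj},\quad $\Omega(H^2/\epsilon^2)$ & $>\frac14\big(H/(64\epsilon)\big)^{(d+2)/2}$\\\hline
$\eta\le\epsilon^3/(810H^2)$ & $0$ & $0$\\\hline
\end{tabular}
\end{table}

\paragraph{Reductions for constrained RL.} The closest work is \cite{mj}, which builds on \cite{miryoosefi} and on Blackwell's theorem \cite{blackwell}. These reductions evaluate the vector value of each policy that the solver returns. So do the offline reduction of \cite{le} and the recent black-box methods of \cite{liu,lu}. We keep the outer loop of such methods and remove the evaluation step. To our knowledge, no earlier reduction works without it.

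\paragraph{Reward-free RL.} Tabular reward-free and multi-objective exploration are by now well understood \cite{jin,menard,wu,ridel,wang}, and \cite{li} studies a preference-free problem with safety constraints. A learned tabular model can evaluate policies directly, which is cheaper than our cubic loss. Our results concern what follows from the reward-free guarantee itself, and so apply also to solvers that learn only optimal value functions.

\paragraph{Convex geometry and inexact oracles.} Lemma~\ref{lem:far} is a quantitative form of the farthest-point proof of Straszewicz's theorem \cite[Theorem 18.6]{rockafellar}. Inexact values of a support function are known to locate some near-maximizer, with losses polynomial in $d$ \cite{gls,lsv}. Our task is to locate the value of the policy that the oracle actually returns. Gaussian smoothing and its link with perturbed maximizers are standard \cite{abernethy,nesterov}, and were used for offline RL in \cite{golowich}. The quantity $\epsilon^2/\sqrt d$ also appears in approximately convex minimization \cite{risteski}. The proof of Theorem~\ref{thm:calls} uses the hidden-direction method of \cite{singer,risteski} on a different instance.

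\section{Preliminaries and problem setup}\label{sec:prelim}

An episodic vector-valued MDP (VMDP) $\cM$ has horizon $H$, a fixed initial state $s_1$, and returns $\br_h$ in the Euclidean unit ball $\cB(1)\subset\R^d$. The state and action spaces are arbitrary measurable spaces. As in \cite{mj}, we allow mixture policies, which draw a Markov policy at the start of the episode. Write
\[
\bV(\pi)=\E_\pi\Big[\sum_{h=1}^H\br_h(s_h,a_h)\Big],\qquad
\cK=\overline{\{\bV(\pi):\pi\}},\qquad
f(\theta)=\max_{x\in\cK}\ip{\theta}{x}.
\]
The set $\cK\subseteq\cB(H)$ is compact and convex. Its support function $f(\theta)$ is the optimal value for the scalar reward $\ip\theta{\br_h}$, and $f$ is convex and $H$-Lipschitz. A \emph{target} is a nonempty closed convex set $\cC\subseteq\R^d$. We write $\Gamma_\cC$ for the projection onto it and $D(\cC)=\min_{x\in\cK}\dist(x,\cC)$.

\subsection{Reward-free exploration (RFE)}

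\begin{definition}[Reward-free oracle]\label{def:rfe}
An \emph{$\eta$-oracle} is a measurable map $\theta\mapsto(\pi_\theta,\hf(\theta))$ such that
\[
\forall\theta\in\cB(1):\qquad \ip\theta{\bV(\pi_\theta)}\ge f(\theta)-\eta\quad\text{and}\quad|\hf(\theta)-f(\theta)|\le\eta .
\]
One evaluation of the map is a \emph{planning call}. An RFE algorithm has sample complexity $m_{\mathrm{RFE}}(\eta,\delta)$ if, after that many episodes, its planning phase is an $\eta$-oracle with probability at least $1-\delta$.
\end{definition}

The definition in \cite{mj} asks only for the first inequality. Some information about values is indispensable for our question. If $d=1$ and two actions have values $x\pm H/2$, the optimal policies say nothing about $x$, and hence nothing about how to reach the target $\{0\}$. The second inequality is a mild addition, because it follows from the first one on a slightly larger VMDP.

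\begin{lemma}\label{lem:optout}
Let $\cM^+$ be $\cM$ with one more return coordinate and one more initial action, which yields the return $e_{d+1}$ at all $H$ steps. Policies satisfying the first inequality of Definition~\ref{def:rfe} for $\cM^+$ give a $3\eta$-oracle for $\cM$. Each call to it uses $\bigO(\log(2+H/\eta))$ of these policies.
\end{lemma}

An episode of $\cM^+$ can be simulated with at most one episode of $\cM$. The proof is in Appendix~\ref{app:prelim}.

\subsection{Constraint-free exploration (CFE)}

A policy $\pi$ is \emph{$\epsilon$-optimal for $\cC$} if $\dist(\bV(\pi),\cC)\le D(\cC)+\epsilon$. Finding such a policy is the approachability task of \cite{miryoosefi,mj}. We require that the target be revealed only after all interaction has ended.

\begin{definition}[Constraint-free algorithm]\label{def:cfe}
A CFE algorithm has sample complexity $m_{\mathrm{CFE}}(\epsilon,\delta)$ if, after that many episodes, the following holds with probability at least $1-\delta$. For every target $\cC$, it returns an $\epsilon$-optimal policy without further interaction.
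\end{definition}

\section{Meta-algorithm without further episodes}\label{sec:meta}

In our algorithms and in Lemmas~\ref{lem:meta}, \ref{lem:far} and~\ref{lem:gauss}, we divide $\bV,\hf,\cC,\epsilon$ and $\eta$ by $H$, so that $\cK\subseteq\cB(1)$. Theorems are stated in the original units.

The outer loop of a reduction needs a good policy for a direction $y$, together with the value of that policy. It does not need the particular policy $\pi_y$. We isolate this requirement.

\begin{definition}
For $\gamma\in(0,1]$, a \emph{$\gamma$-certified response} to a unit vector $y$ is a policy $\pi$ and a vector $p$ with
\[
\norm{\bV(\pi)-p}\le\gamma\qquad\text{and}\qquad\ip yp\ge f(y)-\gamma .
\]
\end{definition}

Algorithm~\ref{alg:meta} is Blackwell's strategy applied to certified responses.

\begin{algorithm}[h]
\caption{Meta-algorithm with certified responses}\label{alg:meta}
\begin{algorithmic}[1]
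\STATE \textbf{Input:} target $\cC$, tolerance $\gamma$. \textbf{Set:} $T=\lceil36/\gamma^2\rceil$, $z_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Let $y_t$ be the unit vector along $\Gamma_\cC(z_{t-1})-z_{t-1}$ (any unit vector if $z_{t-1}\in\cC$).
\STATE Obtain a $\gamma$-certified response $(\pi^t,p_t)$ to $y_t$, and set $z_t=\frac1t\sum_{i\le t}p_i$.
\ENDFOR
\STATE \textbf{Return} $z_T$ and the uniform mixture $\pi^{\mathrm{out}}$ of $\pi^1,\dots,\pi^T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:meta}
Algorithm~\ref{alg:meta} satisfies $\dist(z_T,\cC)\le D(\cC)+2\gamma$ and $\norm{\bV(\pi^{\mathrm{out}})-z_T}\le\gamma$.
\end{lemma}

To build a certified response, take the point $p$ of $\cK$ farthest from $-Ry$, for a large $R$. This point is $\bigO(1/R)$-optimal in direction $y$. Moreover, $\cK$ lies in a ball of radius about $R$ that touches it at $p$. Every point of $\cK$ that is $\eta$-optimal for the normal of this ball at $p$ is therefore within $\bigO(\sqrt{R\eta})$ of $p$. The two errors balance at $\eta^{1/3}$, and $\hf$ describes $\cK$ well enough to carry this out.

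\begin{lemma}\label{lem:far}
If $0<\eta\le\gamma^3/30$, a $\gamma$-certified response to any unit vector can be computed deterministically from finitely many calls to an $\eta$-oracle.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,H]$ and $\eta\le\epsilon^3/(810H^2)$. Given an $\eta$-oracle and any target $\cC$, a deterministic algorithm that uses no episodes returns an $\epsilon$-optimal policy for $\cC$, together with its vector value up to error $\epsilon/3$. Hence every RFE algorithm yields a CFE algorithm with
\[
m_{\mathrm{CFE}}(\epsilon,\delta)\le m_{\mathrm{RFE}}\Big(\frac{\epsilon^3}{810H^2},\delta\Big).
\]
\end{theorem}

Theorem~\ref{thm:main} shows that a polynomial reward-free guarantee always implies a polynomial constraint-free guarantee. It also covers constrained MDPs (CMDPs), once the cost is included as a coordinate of the return.

\begin{corollary}\label{cor:cmdp}
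Write $\bV=(\bV',V^{\mathrm{cost}})$, and let $\cC\subseteq\R^{d-1}$ be a closed convex set containing $\bV'(\pi)$ for some $\pi$. Let $c^\star=\inf\{V^{\mathrm{cost}}(\pi):\bV'(\pi)\in\cC\}$. Under the hypothesis of Theorem~\ref{thm:main}, one can find without episodes a policy $\pi$ with $\dist(\bV'(\pi),\cC)\le\epsilon$ and $V^{\mathrm{cost}}(\pi)\le c^\star+2\epsilon$.
\end{corollary}

The proofs are in Appendix~\ref{app:meta}.

\section{Polynomially many planning calls}\label{sec:efficient}

The proof of Lemma~\ref{lem:far} calls the oracle on a net of the sphere and maximizes a norm over a convex set. We now replace both steps by a local search.

First extend the oracle to $\norm\theta>1$ by $\pi_\theta=\pi_{\theta/\norm\theta}$ and $\hf(\theta)=\norm\theta\hf(\theta/\norm\theta)$. For a covariance matrix $\Sigma$, let
\[
F_\Sigma(y)=\E f(y+Z),\qquad Z\sim N(0,\Sigma).
\]
The value of the mixture of the policies $\pi_{y+Z}$ is an approximate subgradient of $F_\Sigma$ at $y$. It is close to $\nabla F_\Sigma(y)$ when $F_\Sigma$ has small curvature there. An isotropic perturbation of length $\alpha$ can leave curvature of order $\sqrt d/\alpha$, which leads to the requirement $\eta\lesssim\epsilon^3/\sqrt d$.

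Algorithm~\ref{alg:gauss} instead adds variance wherever it detects large curvature. Each addition raises $F_\Sigma(y)$ in proportion to the added variance. Since $f$ is Lipschitz, the total increase is at most the square root of the total added variance, so the search must stop. For $\alpha\in(0,1/14]$, the parameters are
\begin{equation}\label{eq:par}
\sigma=\frac{\alpha}{\sqrt d},\qquad L=\sqrt{2\ln(1/\sigma)},\qquad \tau=\min\Big\{\frac{\alpha^2}{3},\frac\sigma L\Big\},\qquad \Lambda=\frac\alpha\tau .
\end{equation}

\begin{algorithm}[h]
\caption{Certified response by adaptive smoothing}\label{alg:gauss}
\begin{algorithmic}[1]
\STATE \textbf{Input:} unit vector $y$, scale $\alpha$, confidence $\delta$. \textbf{Initialize:} $\Sigma\leftarrow\sigma^2I$.
\FOR{$k=0,1,\dots,d$}
\STATE By sampling $Z\sim N(0,\Sigma)$, compute a vector $p$ and a symmetric matrix $M$ with\label{line:est}
\[
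\big\|p-\E[\hf(y+Z)\Sigma^{-1}Z]\big\|\le\tfrac\alpha4,\qquad
\big\|M-\E[\hf(y+Z)(\Sigma^{-1}ZZ^\top\Sigma^{-1}-\Sigma^{-1})]\big\|_{\mathrm{op}}\le\tfrac\Lambda2 .
\]
\IF{$\lambda_{\max}(M)\le2\Lambda$}
\STATE Draw $\bigO(\alpha^{-2}\log(2/\delta))$ independent preferences $\theta\sim N(y,\Sigma)$.
\STATE \textbf{Return} the uniform mixture of their policies $\pi_\theta$, and $p$.
\ENDIF
\STATE $\Sigma\leftarrow\Sigma+\sigma^2uu^\top$, where $u$ is a unit top eigenvector of $M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gauss}
If $\eta\le\alpha\tau/8$, then with probability at least $1-\delta$, Algorithm~\ref{alg:gauss} returns a $14\alpha$-certified response. It can be implemented with $\bigO\big((d^5\alpha^{-2}+d^3\alpha^{-4})\log(2d/\delta)\big)$ planning calls.
\end{lemma}

\begin{theorem}\label{thm:efficient}
There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\in(0,H]$, $\iota=\log(2dH/\epsilon)$ and
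\[
\eta\le c\min\Big\{\frac{\epsilon^3}{H^2},\ \frac{\epsilon^2}{H\sqrt{d\iota}}\Big\}.
\]
Given an $\eta$-oracle and a target $\cC$, Algorithms~\ref{alg:meta} and~\ref{alg:gauss} return an $\epsilon$-optimal finite mixture with probability at least $1-\delta$. They use no episodes, $\tilde\bigO(d^5H^6/\epsilon^6)$ planning calls, $\bigO(H^2/\epsilon^2)$ projections onto $\cC$, and polynomially many operations on $d\times d$ matrices.
\end{theorem}

In particular, efficiency costs only a constant factor in oracle accuracy whenever $d\iota\le H^2/\epsilon^2$. The proofs are in Appendix~\ref{app:efficient}.

\section{Lower bounds}\label{sec:lower}

We first show that the cubic threshold is sharp. The hard instances share one oracle, so reward-free exploration for them takes no episodes at all. The algorithm may know the class, observe returns while exploring, and output any policy.

\begin{theorem}\label{thm:episodes}
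Let $d,H\ge2$ and $0<\epsilon\le H/128$. There are a finite class of VMDPs and a single map that is a $(4096\,\epsilon^3/H^2)$-oracle for all of them, with $\hf=f$, such that the following holds. An algorithm that returns an $\epsilon$-optimal policy with probability at least $2/3$, for each member of the class and each one-point target, needs
\begin{enumerate}
\item more than $\frac14\big(\frac{H}{64\epsilon}\big)^{2}$ episodes if it knows the target in advance;
\item more than $\frac14\big(\frac{H}{64\epsilon}\big)^{(d+2)/2}$ episodes if the target is revealed after its last episode.
\end{enumerate}
\end{theorem}

By part 1, the overhead in \cite{mj} is optimal up to its logarithmic factor at every accuracy from $\epsilon/2$ down to order $\epsilon^3/H^2$, where it drops to zero. By part 2, the accuracy in Theorem~\ref{thm:main} cannot be relaxed beyond a constant factor, even at the price of $\mathrm{poly}(d,H,1/\epsilon)$ extra episodes.

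The second condition in Theorem~\ref{thm:efficient} is necessary as well.

\begin{theorem}\label{thm:calls}
Let $d\ge2$, $Q\ge1$, $0<\epsilon\le H/12$ and $\eta\ge144\,\frac{\epsilon^2}{H}\sqrt{\ln(20Q)/d}$. Consider any algorithm whose only access to the VMDP is through $Q$ planning calls. There are a VMDP, an $\eta$-oracle and a one-point target for which it fails to return an $\epsilon$-optimal policy with probability at least $2/5$.
\end{theorem}

Finally, the absence of $d$ from Theorem~\ref{thm:main} is a feature of the Euclidean normalization chosen in \cite{mj}. It fails under the $L_1/L_\infty$ normalization.

\begin{proposition}\label{prop:linf}
Let $H=1$, $\eta\in(0,1]$ and $d\ge16/\eta$. Let returns lie in $[-1,1]^d$ and preferences in the $\ell_1$ unit ball. For any algorithm using only planning calls, there are a VMDP with $0\in\cK$ and an $\eta$-oracle for which its output has $\norm{\bV(\pi)}_\infty\ge1/2$ with probability at least $1/2$.
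\end{proposition}

The proofs are in Appendix~\ref{app:lower}.

\section{Offline VMDPs with general function approximation}\label{sec:offline}

In offline RL there are no further episodes to be had. Earlier constrained methods with general function classes evaluate their iterates from the data. For this they assume closure under policy evaluation operators \cite{le}, or realizability of the $Q$-functions of all policies \cite{hong}. Theorem~\ref{thm:main} lets us use only the standard assumptions of unconstrained fitted $Q$-iteration \cite{chen}.

\begin{assumption}\label{asm:offline}
The action set is finite. For each $h$ we have $n$ transitions $(s,a,\br,s')$ with $(s,a)\sim\mu_h$, all independent.
\begin{enumerate}
\item Under every policy, the law of $(s_h,a_h)$ has density at most $\kappa$ with respect to $\mu_h$.
\item For every $\theta\in\cB(1)$ we are given classes $\cF_{\theta,1},\dots,\cF_{\theta,H}$, each of at most $N$ functions with values in $[-H,H]$. Set $\cF_{\theta,H+1}=\{0\}$. For all $q\in\cF_{\theta,h+1}$, the class $\cF_{\theta,h}$ contains
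\[
(\mathcal T_{\theta,h}q)(s,a)=\ip\theta{\br_h(s,a)}+\E\big[\max_{a'}q(s_{h+1},a')\,\big|\,s_h=s,a_h=a\big].
\]
\end{enumerate}
\end{assumption}

\begin{corollary}\label{cor:offline}
Under Assumption~\ref{asm:offline}, $n=\tilde\bigO\big(\kappa H^8(d+\log(N/\delta))/\epsilon^6\big)$ transitions per step suffice for the following. With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:cmdp} hold for all targets simultaneously.
\end{corollary}

The rate is slower than those of \cite{le,hong}, and we do not claim that it is optimal under Assumption~\ref{asm:offline}. The gain is that no function class has to represent the value of a fixed policy under a reward for which it is suboptimal. The proof is in Appendix~\ref{app:offline}.

\section{Conclusion}

A reward-free oracle of accuracy about $\epsilon^3/H^2$ contains everything needed for RL with arbitrary convex constraints, and a less accurate one need not. When fresh episodes are available and there is a single target, the reduction of \cite{mj} remains the cheaper route, and our lower bound shows that its overhead is essentially optimal. Our reduction applies when the constraints arrive after interaction has ended. It remains open which structural assumptions, short of policy evaluation, allow a smaller loss than the cube.

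\appendix

\section{Proof for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:optout}]
Fix $\theta\in\cB(1)$. For $b\in[-H,H]$, take the policy of $\cM^+$ for the preference $(\theta,b/H)/\sqrt2$. Let $q$ be the probability that it takes the new action, and let $\pi'$ be the policy conditioned on not taking it (arbitrary if $q=1$). Then
\[
qb+(1-q)\ip\theta{\bV(\pi')}\ge\max\{b,f(\theta)\}-\sqrt2\eta .
\]
Both $b$ and $\ip\theta{\bV(\pi')}$ are at most $\max\{b,f(\theta)\}$. So if $q\ge1/2$, then $f(\theta)\le b+2\sqrt2\eta$. If $q<1/2$, then $f(\theta)\ge b-2\sqrt2\eta$ and $\pi'$ is $2\sqrt2\eta$-optimal.

Bisect the interval $[-H,H]$ until its length is at most $\eta/10$, keeping the lower half when $q\ge1/2$ and the upper half otherwise. The left endpoint is then within $3\eta$ of $f(\theta)$, and we report it as $\hf(\theta)$. We report $\pi'$ from any query with $q<1/2$. If there was none, then $f(\theta)\le-H+3\eta$ and every policy is $3\eta$-optimal.
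\end{proof}

\section{Proof for Section~\ref{sec:meta}}\label{app:meta}

\begin{proof}[Proof of Lemma~\ref{lem:meta}]
The second claim follows by averaging. For the first, write $D=D(\cC)$, let $x\in\cK$ attain it, and put $\cC'=\cC+\cB(D+\gamma)$, so that $x\in\cC'$. Fix $t$, and let $z=z_{t-1}$ and $c'=\Gamma_{\cC'}(z)$. We claim that
\begin{equation}\label{eq:blackwell}
\ip{z-c'}{p_t-c'}\le0 .
\end{equation}
This is trivial if $z\in\cC'$. Otherwise let $c=\Gamma_\cC(z)$. Then $c'=c-(D+\gamma)y_t$, and $z-c'$ is a negative multiple of $y_t$. Every $w\in\cC$ has $\ip{y_t}{w}\ge\ip{y_t}{c}$, so
\[
\ip{y_t}{p_t}\ge f(y_t)-\gamma\ge\ip{y_t}{x}-\gamma\ge\ip{y_t}{c}-D-\gamma=\ip{y_t}{c'} .
\]
This proves \eqref{eq:blackwell}.

All $p_i$ and $z_i$ lie in $\cB(2)$, and projections are nonexpansive. Hence $\norm{p_t-c'}\le\norm{p_t-x}+\norm{x-z}\le6$. Squaring the identity $t(z_t-c')=(t-1)(z-c')+(p_t-c')$ gives
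\[
t^2\dist(z_t,\cC')^2\le(t-1)^2\dist(z_{t-1},\cC')^2+36 .
\]
Therefore $\dist(z_T,\cC')\le6/\sqrt T\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Call the oracle on a finite $\eta$-net $\mathcal N$ of the unit sphere, and define
\[
\widehat\cK=\{x\in\cB(1):\ip{\theta'}{x}\le\hf(\theta')+\eta\ \text{ for all }\theta'\in\mathcal N\}.
\]
Then $\cK\subseteq\widehat\cK$. For $x\in\widehat\cK$ and a unit vector $\theta$ with nearest net point $\theta'$,
\begin{equation}\label{eq:outer}
\ip\theta x\le\ip{\theta'}x+\eta\le f(\theta')+3\eta\le f(\theta)+4\eta .
\end{equation}
Let $R=2/\gamma$, and let $p$ maximize $\norm{x+Ry}$ over $x\in\widehat\cK$. Put $\rho=\norm{p+Ry}\in[1,3/\gamma]$ and $\theta=(p+Ry)/\rho$. We return $(\pi_\theta,p)$.

For $x\in\cK$, expanding $\norm{x+Ry}^2\le\norm{p+Ry}^2$ gives $\ip yp\ge\ip yx-1/(2R)$. Hence $\ip yp\ge f(y)-\gamma$.

Now let $v=\bV(\pi_\theta)$. Since $v\in\widehat\cK$, we have $\norm{v+Ry}\le\rho$. By the oracle's guarantee and \eqref{eq:outer}, $\ip\theta v\ge\ip\theta p-5\eta$, that is, $\ip\theta{v+Ry}\ge\rho-5\eta$. Thus
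\[
\norm{v-p}^2=\norm{v+Ry}^2-2\rho\ip\theta{v+Ry}+\rho^2\le10\rho\eta\le30\eta/\gamma\le\gamma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In normalized units take $\gamma=\epsilon/3$. The oracle has accuracy $\epsilon^3/810=\gamma^3/30$, so Lemma~\ref{lem:far} supplies the responses. By Lemma~\ref{lem:meta}, $\dist(\bV(\pi^{\mathrm{out}}),\cC)\le D(\cC)+3\gamma$, and $z_T$ is the required estimate. The procedure is deterministic. So on the event that exploration produced an oracle of this accuracy, it succeeds for all targets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cmdp}]
Keep the normalized units and $\gamma=\epsilon/3$. For $b=-1,-1+\epsilon,-1+2\epsilon,\dots$, run Algorithm~\ref{alg:meta} on $\cC_b=\cC\times(-\infty,b]$, and stop as soon as $\dist(z_T,\cC_b)\le2\gamma$. If $b\ge c^\star$ then $D(\cC_b)=0$, so by Lemma~\ref{lem:meta} we stop at some $b\le c^\star+\epsilon$. The policy from that run has its value within $3\gamma=\epsilon$ of $\cC_b$, which gives both claims.
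\end{proof}

\section{Proof for Section~\ref{sec:efficient}}\label{app:efficient}

Here $f$ is convex and $1$-Lipschitz. The parameters \eqref{eq:par} satisfy $L\ge1$, $\tau\le\sigma$ and $\Lambda\ge3/\alpha$. We begin with two consequences of convexity: large curvature at $y$ guarantees progress, and small curvature at $y$ persists nearby.

\begin{lemma}\label{lem:oned}
Let $\Sigma\succeq\sigma^2I$, let $u$ be a unit vector, and put $G(t)=F_\Sigma(y+tu)$. Then
\begin{enumerate}
\item $F_{\Sigma+\sigma^2uu^\top}(y)-F_\Sigma(y)\ge\sigma^2G''(0)/3$;
\item $G''(t)\le e^2G''(0)+1$ whenever $|t|\le\sigma/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Sigma-\sigma^2uu^\top$ is positive semidefinite, and $\varphi(x)=F_{\Sigma-\sigma^2uu^\top}(y+xu)$ is convex and $1$-Lipschitz on $\R$. Its distributional second derivative is a nonnegative measure $\nu$ of mass at most $2$. Let $g_w$ be the density of $N(0,w)$. Then $G=\varphi*g_{\sigma^2}$ and $G''(t)=\int g_{\sigma^2}(t-x)\,\nu(dx)$.

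\emph{First claim.} We have $F_{\Sigma+\sigma^2uu^\top}(y)=(\varphi*g_{2\sigma^2})(0)$. By the heat equation, the difference in question equals $\frac12\int_{\sigma^2}^{2\sigma^2}\int g_w\,d\nu\,dw$. In this range of $w$ we have $g_w\ge g_{\sigma^2}/\sqrt2$ pointwise. So the difference is at least $\sigma^2G''(0)/(2\sqrt2)$.

\emph{Second claim.} If $|x|\le2L\sigma$, then $g_{\sigma^2}(t-x)/g_{\sigma^2}(x)\le\exp(|xt|/\sigma^2)\le e^2$. If $|x|>2L\sigma$, then $|t-x|\ge L\sigma$, and $g_{\sigma^2}(t-x)\le e^{-L^2/2}/(\sigma\sqrt{2\pi})=1/\sqrt{2\pi}<1/2$. Integrating against $\nu$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
At the start of every round, $\Sigma\succeq\sigma^2I$ and $\tr\,\Sigma\le2d\sigma^2=2\alpha^2$. At any $\theta\in\R^d$, both errors of the extended oracle are at most $\xi(\theta)=\eta\max\{1,\norm\theta\}$. We have
\begin{equation}\label{eq:xi}
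\E\,\xi(y+Z)^2\le\eta^2(2+\tr\,\Sigma)\le4\eta^2 .
\end{equation}

\emph{Step 1: sampling.} Since $|\hf(\theta)|\le2\max\{1,\norm\theta\}$, we have $\E\hf(y+Z)^4=\bigO(1)$. By Cauchy--Schwarz, the entries of the random vector and the random matrix in Line~\ref{line:est} have second moments $\bigO(\sigma^{-2})$ and $\bigO(\sigma^{-4})$. Estimate them by median of means, to accuracy $\alpha/(4\sqrt d)$ and $\Lambda/(2d)$ respectively. Per round this takes
\[
\bigO\Big(\Big(\frac{d}{\sigma^2\alpha^2}+\frac{d^2}{\sigma^4\Lambda^2}\Big)\log\frac{2d}\delta\Big)
=\bigO\Big(\Big(\frac{d^2}{\alpha^4}+\frac{d^4}{\alpha^2}\Big)\log\frac{2d}\delta\Big)
\]
calls. With probability at least $1-\delta/2$, the bounds of Line~\ref{line:est} then hold in all rounds. We assume this from now on.

\emph{Step 2: oracle error.} Differentiating the Gaussian density shows that the two expectations in Line~\ref{line:est}, with $f$ in place of $\hf$, are $\nabla F_\Sigma(y)$ and $\nabla^2F_\Sigma(y)$. For a unit vector $u$, the variable $W=\ip u{\Sigma^{-1}Z}$ is centered Gaussian with variance $u^\top\Sigma^{-1}u\le\sigma^{-2}$. By \eqref{eq:xi}, Cauchy--Schwarz, $\eta\le\alpha\tau/8$ and $\tau\le\sigma$,
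\[
\big|\E[(\hf-f)(y+Z)\,W]\big|\le\frac{2\eta}\sigma\le\frac\alpha4,\qquad
\big|\E[(\hf-f)(y+Z)\,(W^2-\E W^2)]\big|\le\frac{2\sqrt2\,\eta}{\sigma^2}\le\frac\Lambda2 .
\]
Therefore, in every round,
\begin{equation}\label{eq:est}
\norm{p-\nabla F_\Sigma(y)}\le\alpha/2,\qquad\norm{M-\nabla^2F_\Sigma(y)}_{\mathrm{op}}\le\Lambda .
\end{equation}

\emph{Step 3: termination.} If a round updates $\Sigma$, then $u^\top\nabla^2F_\Sigma(y)u>\Lambda$ by \eqref{eq:est}. By Lemma~\ref{lem:oned}, the update raises $F_\Sigma(y)$ by at least $\sigma^2\Lambda/3\ge\sigma^2/\alpha$. On the other hand, $k$ updates add to $Z$ an independent Gaussian vector of mean squared norm $k\sigma^2$. As $f$ is $1$-Lipschitz, they raise $F_\Sigma(y)$ by at most $\sigma\sqrt k$. Hence $k\sigma^2/\alpha\le\sigma\sqrt k$, that is, $k\le\alpha^2/\sigma^2=d$. So one of the $d+1$ rounds returns, and in that round $\nabla^2F_\Sigma(y)\preceq3\Lambda I$ by \eqref{eq:est}.

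\emph{Step 4: locating the value.} For the final $\Sigma$, let $\bar v=\E\,\bV(\pi_{y+Z})$. For any $\theta$ and any unit vector $u$,
\[
\tau\ip u{\bV(\pi_\theta)}=\ip{\theta+\tau u}{\bV(\pi_\theta)}-\ip\theta{\bV(\pi_\theta)}\le f(\theta+\tau u)-f(\theta)+\xi(\theta).
\]
Take the expectation over $\theta=y+Z$. Then \eqref{eq:xi}, Taylor's theorem and Lemma~\ref{lem:oned} give
\[
\tau\ip u{\bar v}\le G(\tau)-G(0)+2\eta\le\tau\ip u{\nabla F_\Sigma(y)}+\frac{\tau^2}2(3e^2\Lambda+1)+2\eta .
\]
Since $u$ is arbitrary and $\tau\Lambda=\alpha$,
\[
\norm{\bar v-\nabla F_\Sigma(y)}\le\frac{3e^2}2\alpha+\frac\tau2+\frac\alpha4\le11.5\,\alpha .
\]
Together with \eqref{eq:est}, this yields $\norm{\bar v-p}\le12\alpha$. The value of the returned mixture is an average of independent vectors in $\cB(1)$ with mean $\bar v$. By the vector Hoeffding inequality it is within $\alpha$ of $\bar v$, and so within $13\alpha$ of $p$, with probability at least $1-\delta/2$.

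\emph{Step 5: near-optimality.} For $\theta=y+Z$ we have $\ip y{\bV(\pi_\theta)}\ge f(\theta)-\xi(\theta)-\norm Z$. By Jensen's inequality, $\ip y{\bar v}\ge f(y)-2\eta-\sqrt2\alpha\ge f(y)-2\alpha$. Hence $\ip yp\ge f(y)-14\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
In normalized units take $\gamma=\epsilon/3$ and $\alpha=\epsilon/42$. Then $L=\bigO(\sqrt\iota)$ and $\alpha\tau/8=\min\{\alpha^3/24,\ \alpha^2/(8L\sqrt d)\}$, which is at least $\eta$ when $c$ is small enough. Run Algorithm~\ref{alg:gauss} with confidence $\delta/T$ in each of the $T=\bigO(\epsilon^{-2})$ iterations. Lemmas~\ref{lem:gauss} and~\ref{lem:meta} give the result.
\end{proof}

\section{Proof for Section~\ref{sec:lower}}\label{app:lower}

In all three constructions only the first action matters. We call it an \emph{arm}, and identify a policy with a distribution over arms.

\subsection{Proof of Theorem~\ref{thm:episodes}}

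\paragraph{The instances.} Let $\alpha=16\epsilon/(H-1)$, so that $\alpha\le32\epsilon/H\le1/4$. Take a maximal $\sqrt{2\alpha}$-separated subset of the unit ball of $\R^{d-2}$, and lift it to the upper unit hemisphere of $\R^{d-1}$. By a volume comparison, this gives unit vectors $w_1,\dots,w_m$ with
\[
m\ge(2\alpha)^{-(d-2)/2},\qquad\ip{w_i}{w_j}\le1-\alpha\quad(i\ne j).
\]
For $d=2$ there is the single vector $w_1=1$. The arms are the pairs $(a,j)\in[-1,1]\times[m]$. For each $\omega\in\{\pm1\}^m$, define
\[
x=a+\omega_j\alpha(1-a^2),\qquad v_\omega(a,j)=\big(x,\ (1-\alpha x^2)w_j\big).
\]
The map $a\mapsto x$ is an increasing bijection of $[-1,1]$. In $\cM_\omega$ the first return is zero, and arm $(a,j)$ leads to an absorbing state. The return of that state is $\pm e_1$ with probabilities $(2\pm x)/8$, and $\pm(0,w_j)$ with probabilities $(2\pm(1-\alpha x^2))/8$. The value of the arm is therefore $\frac{H-1}4v_\omega(a,j)$. In particular, $\cK$ and $f$ do not depend on $\omega$.

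\paragraph{The common oracle.} Given $\theta=(\theta_1,\theta')$, choose $j$ to maximize $b=\ip{\theta'}{w_j}$. Let $a$ maximize $g(x)=\theta_1x+b(1-\alpha x^2)$ over $[-1,1]$, so that $f(\theta)=\frac{H-1}4g(a)$. The oracle returns the arm $(a,j)$ and $f(\theta)$. If $|a|=1$, then $x=a$ and the arm is optimal. Otherwise $g'(a)=0$, and $g(a)-g(x)=b\alpha(x-a)^2\le\alpha^3$. So in every $\cM_\omega$ the error is at most
\[
\frac{H-1}4\alpha^3=\frac{1024\,\epsilon^3}{(H-1)^2}\le\frac{4096\,\epsilon^3}{H^2}.
\]

\paragraph{A good policy reveals a sign.} Let $\cC_j=\{\frac{H-1}4(0,w_j)\}$, for which $D(\cC_j)=0$. Suppose that a random arm $(a,J)$ is $\epsilon$-optimal for $\cC_j$. This means $\norm{\E v_\omega(a,J)-(0,w_j)}\le\alpha/4$. The first coordinate gives $|\E x|\le\alpha/4$. The inner product with $(0,w_j)$ gives
\[
\alpha\big(\Pr(J\ne j)+\E[x^2;J=j]\big)\le\E\big[1-(1-\alpha x^2)\ip{w_J}{w_j}\big]\le\alpha/4 .
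\]
Since $a^2\le2x^2+2\alpha^2\le2x^2+1/8$,
\[
\omega_j\E[\omega_J(1-a^2)]\ge1-2\Pr(J\neq j)-\E[a^2;J=j]\ge1-\tfrac12-\tfrac18=\tfrac38 .
\]
It follows that $\omega_j\E a\le\alpha/4-3\alpha/8<0$. So $\omega_j=-\mathrm{sign}(\E a)$ can be read off the policy.

\paragraph{The signs are hard to learn.} Let $P_\omega$ be the law of the transcript of $n$ episodes in $\cM_\omega$. Let $n_j$ count the episodes whose arm has index $j$, and let $\omega^{(j)}$ be $\omega$ with its $j$th sign flipped. The flip affects only arms with index $j$. It changes $x$ by at most $2\alpha$ and $\alpha x^2$ by at most $\alpha$. All four transition probabilities are at least $1/8$, so the $\chi^2$-divergence for one such episode is at most $8\cdot2\cdot(4\alpha^2+\alpha^2)/64\le2\alpha^2$. The chain rule for relative entropy and Pinsker's inequality give
\[
\mathrm{TV}(P_\omega,P_{\omega^{(j)}})\le\sqrt{\alpha^2\,\E_\omega n_j}.
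\]

For part 1, fix the target $\cC_1$. If $n\le1/(16\alpha^2)$, this distance is at most $1/4$. Any guess of $\omega_1$ is then wrong with probability at least $3/8>1/3$ under one of the two instances.

For part 2, $P_\omega$ does not depend on the target. If $n\le m/(16\alpha^2)$, then by Jensen's inequality the distance averaged over uniform $(\omega,j)$ is at most $\sqrt{\alpha^2n/m}\le1/4$. So for some $\omega$ and $j$, the output for $\cC_j$ fails with probability at least $3/8$.

Both bounds now follow from $1/(16\alpha^2)=\frac14(2\alpha)^{-2}$ and $2\alpha\le64\epsilon/H$.\qed

\subsection{Proof of Theorem~\ref{thm:calls}}

Each arm will yield the same return at all $H$ steps, so we may work in normalized units. Let $\alpha=3\epsilon\le1/4$ and $\beta=\sqrt{2\ln(20Q)/(d-1)}$. Since $d-1\ge d/2$, the hypothesis gives $8\alpha^2\beta\le\eta$.

\paragraph{The instances.} Let $u\in\R^{d-1}$ with $\norm u\le1$. For each $w$ in the unit ball of $\R^{d-1}$, the VMDP $\cM_u$ has a \emph{lower} arm with return $(w,0)$ and an \emph{upper} arm with return $(w/2+\alpha u,\alpha)$. All returns lie in $\cB(1)$. The target is $\{(0,\alpha)\}$, and it is attained by the upper arm with $w=-2\alpha u$.

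\paragraph{The oracles.} Let $O_0$ be an exact oracle for $\cM_0$ that breaks ties in favor of lower arms. Call $\theta=(z,t)\in\cB(1)$ \emph{uninformative} for $u$ if $|\ip uz|\le\beta\norm z$. At such $\theta$ the answer of $O_0$ is $\eta$-accurate for $\cM_u$, for the following reasons.
\begin{itemize}
\item If $\norm z\ge4\alpha$, then in both VMDPs every upper arm has scalar value at most $\norm z/2+\alpha\norm z+\alpha\le\norm z$. The best lower arm attains $\norm z$, so the answer is exact.
\item If $\norm z<4\alpha$, the scalar value of each arm differs between the two VMDPs by at most $\alpha\beta\norm z\le4\alpha^2\beta\le\eta/2$.
\end{itemize}
Let $O_u$ agree with $O_0$ at uninformative preferences and be exact for $\cM_u$ elsewhere. It is an $\eta$-oracle.

\paragraph{The algorithm fails.} Fix the algorithm's internal randomness and run it with $O_0$. Then draw $u$ uniformly from $\{\pm1/\sqrt{d-1}\}^{d-1}$. By Hoeffding's inequality, all its queries are uninformative except with probability $2Qe^{-(d-1)\beta^2/2}=1/10$. When they are, the run with $O_u$ has the same output.

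In $\cM_u$ this output has value $(b+q\alpha u,q\alpha)$, where $q$ is its probability of an upper arm, and neither $b$ nor $q$ depends on $u$. If $q\le1/2$, the last coordinate is at least $\alpha/2$ away from the target. If $q>1/2$, then with probability at least $1/2$ we have $\ip bu\ge0$, and hence $\norm{b+q\alpha u}\ge\alpha/2$. Since $\alpha/2>\epsilon$, the algorithm fails with probability at least $1/2-1/10$ over $u$. Averaging over its randomness gives a fixed $u$ with the same property.\qed

\subsection{Proof of Proposition~\ref{prop:linf}}

The arms are the points $a$ of the $\ell_1$ unit ball. In instance $i\in[d]$, arm $a$ returns the vector $(\mathrm{sign}\,a_k)_{k\le d}$, with $\mathrm{sign}\,0=0$, except that coordinate $i$ is set to $+1$ whenever $|a_i|\le\eta/2$. The uniform mixture of the arms $\pm e_i$ has value $0$.

For a preference $\theta$, no arm earns more than $\norm\theta_1$, and the arm $\theta$ earns at least $\norm\theta_1-\eta$. So $\theta\mapsto(\theta,\norm\theta_1)$ is an $\eta$-oracle for every instance, and the algorithm's output does not depend on $i$.

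An arm has at most $2/\eta\le d/8$ coordinates with $|a_i|>\eta/2$. So any distribution over arms has $\Pr(|a_i|>\eta/2)\le1/4$ for at least half of the indices $i$. In these instances, coordinate $i$ of its value is at least $3/4-1/4=1/2$. Averaging over $i$ completes the proof.\qed

\section{Proof for Section~\ref{sec:offline}}\label{app:offline}

\begin{proof}[Proof of Corollary~\ref{cor:offline}]
Fix $\theta$ and run fitted $Q$-iteration. That is, set $q_{H+1}=0$, and for $h=H,\dots,1$ let $q_h\in\cF_{\theta,h}$ be the least-squares fit to $\ip\theta\br+\max_{a'}q_{h+1}(s',a')$ on the data of step $h$.

We use the standard bound for realizable least squares (see, e.g., \cite{chen}). Suppose the regression function lies in a class of size $N$, and the class and the responses are bounded by $B$. Then, with probability at least $1-\delta'$, the fit to $n$ independent samples has mean squared error $\bigO(B^2\log(N/\delta')/n)$.

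The function $q_{h+1}$ is independent of the data of step $h$, so this bound applies at every step. By Cauchy--Schwarz and the density bound, with probability at least $1-\delta'$, every policy $\pi$ satisfies
\[
\sum_{h=1}^H\E_\pi\big|(q_h-\mathcal T_{\theta,h}q_{h+1})(s_h,a_h)\big|\le\zeta,\qquad\zeta=\bigO\Big(H^2\sqrt{\kappa\log(NH/\delta')/n}\Big).
\]
Let $\hf(\theta)=\max_aq_1(s_1,a)$, and let $\pi_\theta$ be greedy for $q_1,\dots,q_H$. Telescoping gives
\[
\hf(\theta)-\ip\theta{\bV(\pi)}\ge\sum_{h=1}^H\E_\pi\big[(q_h-\mathcal T_{\theta,h}q_{h+1})(s_h,a_h)\big]
\]
for all $\pi$, with equality for $\pi=\pi_\theta$. Hence $f(\theta)-\zeta\le\hf(\theta)\le\ip\theta{\bV(\pi_\theta)}+\zeta$, and both oracle errors at $\theta$ are at most $2\zeta$.

Let $\eta=\epsilon^3/(810H^2)$. Take an $\eta/(4H)$-net of $\cB(1)$ of size at most $(9H/\eta)^d$, set $\delta'=\delta(\eta/(9H))^d$, and answer each call at the nearest net point. With probability at least $1-\delta$, this is a $(2\zeta+\eta/2)$-oracle. It is an $\eta$-oracle for some
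\[
n=\bigO\Big(\frac{\kappa H^4}{\eta^2}\Big(\log\frac{NH}\delta+d\log\frac{9H}\eta\Big)\Big).
\]
Theorem~\ref{thm:main} and Corollary~\ref{cor:cmdp} now apply.
\end{proof}

\end{document}
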